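\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\sint}{\operatorname{int}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Convergence Proof for the Inverse Graphical Method,
with an Application to Design Centering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider minimizing a continuous function by a method that can only ask
whether a box lies inside or outside a feasible sublevel set, and may receive
an undecided answer. Karpukhin's inverse graphical method works in this way.
Its finite termination was originally derived through three lemmas and three
corollaries. We give a two-paragraph proof that follows a single point
through a hypothetical infinite run.

The original argument tacitly uses regularity of the feasible region and
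monotonicity of the answers in the threshold. We show that the theorem is
false if either is simply dropped, and we prove it under weaker forms of both.
We also give a short proof of the Lipschitz theorem for design centering and
check that this application needs no additional assumptions.
\end{abstract}

\section{Introduction}
A deterministic method of global optimization should solve the problem
\begin{equation}\label{problem}
    f(x)\to\min \qquad \mbox{s.t.}\ x\in F\subset X
\end{equation}
to any prescribed accuracy in finitely many steps. The \textbf{inverse
graphical method} of Karpukhin \cite{K} does not evaluate $f$. It keeps a
threshold $t$ and a family of boxes, lowers $t$ whenever a box is certified
to consist of better feasible points, and refines the boxes otherwise.

The main result of \cite{K} is the convergence of this method. Any output is
$\varepsilon$-optimal \cite[Theorem~1]{K}, and an output is always produced if
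the two procedures supplied by the user become accurate under refinement
\cite[Theorem~2]{K}. The first part is almost immediate. Our subject is the
second.

One correction is unavoidable. The proof in \cite{K} uses two properties that
its statement does not list.
\begin{enumerate}
\item Interior points of $F$ come arbitrarily close to the optimal value.
This is used in \cite[Lemma~3]{K}. It holds if the term ``closed region'' in
\cite{K} is read as the closure of an open set.
\item A box certified at one threshold is also certified at higher ones.
This is used in \cite[Corollary~2]{K} to pass from a fixed threshold to those
that the algorithm actually tests.
\end{enumerate}
The literal statement, without these properties, is false. We prove it with
the first property, which is necessary, and with a weakening of the second.
This covers every case in which the original argument applies. Moreover, any
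box test allowed by the literal statement can be converted into one with the
second property.

After reviewing earlier work, we state the algorithm and the convergence
results in section~\ref{general}. Section~\ref{application} treats design
centering. The proof of termination is in appendix~\ref{mainproof} and uses
no auxiliary results.

\section{Related work}
The algorithm, the problem approximating and convergent procedures defined
below, and the application all come from \cite{K}. That paper builds on
Shary's subdivision of the objective range \cite{Shary}. Classifying boxes as
inner, outer or undecided is familiar from set inversion \cite{JW} and
constraint satisfaction \cite{SF}. We know of no other proof of
\cite[Theorem~2]{K}, and of no earlier correction to it.

The original proof shows that emptiness passes to subboxes, that the active
boxes cover a whole sublevel set, and that every fine cover of this set
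contains a certified box. It then estimates the threshold and treats the final
search for an output point separately
\cite[Lemmas~1--3, Corollaries~1--3]{K}. We keep two of its ideas: the lower
bound on the threshold and the use of a good interior point. The difference
is that we choose this point \emph{after} passing to the limiting threshold.
Its box can then never be deleted. The covering statements and the threshold
estimate become unnecessary, and one contradiction handles both the main loop
and the final search.

Following a shrinking sequence of boxes through an infinite run is a standard
device of branch-and-bound theory, and so is the assumption that $F$ is the
closure of an open set \cite{HT}. The difficulty of obtaining convergent upper
bounds under nonconvex constraints is also well known, see \cite{KF}.
References on design centering are given in section~\ref{application}.

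\section{Convergence of the general method}\label{general}
A \textbf{box} is a compact axis-parallel hyperrectangle in $\mathbb{R}^n$
with nonempty interior. To \textbf{split} a box is to halve it along every
axis. In problem (\ref{problem}), $X$ is a box, $f\colon X\to\mathbb{R}$ is
continuous, and $F$ is closed with nonempty interior. We write $m=\min_F f$.

\subsection{The algorithm}
A \textbf{domain estimation procedure} assigns a label
$C(B,s)\in\{0,\beta,1\}$ to each box $B$ and threshold $s\in\mathbb{R}$,
subject to
\[
\begin{aligned}
    C(B,s)=1 &\ \Longrightarrow\ B\subset F \mbox{ and } f\le s \mbox{ on } B,\\
    C(B,s)=0 &\ \Longrightarrow\ f\ge s \mbox{ on } B\cap F.
\end{aligned}
\]
The box is called \textbf{filled} at $s$ in the first case and \textbf{empty}
at $s$ in the second. The undecided label $\beta$ is always allowed. In
\cite{K} the second rule requires $f>s$, so our class of procedures is
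slightly larger.

An \textbf{accuracy estimation procedure} returns a number $\delta'\ge t-m$,
where $t$ is the current threshold. A call to either procedure counts as one
step. The remaining inputs are an accuracy $\varepsilon>0$, a scale $S>0$ and
an initial threshold $t_0>m$.

\medskip
\noindent
\begin{minipage}{\textwidth}
\hrule
\begin{center}
    \textbf{The inverse graphical optimization algorithm \cite{K}}
\end{center}
\begin{enumerate}
\item Put $t=t_0$ and $\delta=S\diam X$. Make $X$ the only active box.
\item\label{lower} While some active box is filled at $t-\delta$: record such
    a box, replace $t$ by $t-\delta$, and delete the active boxes that are
    empty at the new $t$.
\item\label{test} Compute $\delta'$. If $\delta'\ge\varepsilon$, go to
    step~\ref{split}. Otherwise finish, returning $f_\varepsilon=t$ and a
    point $x_\varepsilon$ of the last recorded box.

    If there is no recorded box to return from, first run the
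    \textbf{final search}: while no active box is filled at $t$, delete those
    that are empty at $t$ and split the others; then record a box filled
    at $t$.
\item\label{split} Split all active boxes, halve $\delta$, and go to
    step~\ref{lower}.
\end{enumerate}
\smallskip
\hrule
\end{minipage}
\medskip

The description in \cite{K} does not name the threshold of the final search.
We use $t$, as the analysis in \cite[Corollary~3]{K} does.

\subsection{Formal study}
We begin with correctness. Here the argument is essentially that of \cite{K}.

\begin{theorem}\label{correct}
If the algorithm finishes, then $x_\varepsilon\in F$ and
\[
    m\le f(x_\varepsilon)\le f_\varepsilon<m+\varepsilon.
\]
For any sequence of finishing runs with $\varepsilon\to0$, the values
$f_\varepsilon$ tend to $m$, the points $x_\varepsilon$ have an accumulation
point, and every accumulation point solves (\ref{problem}).
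\end{theorem}
\begin{proof}
The point $x_\varepsilon$ lies in a box filled at $f_\varepsilon$, and
$f_\varepsilon-m\le\delta'<\varepsilon$. This gives the first claim. The rest
follows because $F$ is compact and $f$ is continuous.
\end{proof}

Termination requires assumptions on both procedures.

\begin{definition}\label{approx}
The procedure $C$ is \textbf{problem approximating} if for every
$x\in\sint F$ and $\tau>f(x)$ there is $\rho>0$ such that
\[
    C(B,s)=1 \quad\mbox{whenever}\quad x\in B,\ \ \diam B<\rho,\ \ s=\tau.
\]
It is \textbf{stably approximating} if the same holds with $|s-\tau|<\rho$ in
place of $s=\tau$. It is \textbf{monotone} if a box filled at $s$ is filled at
every $s'\ge s$.
\end{definition}

A monotone problem approximating procedure is stably approximating. Indeed,
take the $\rho$ belonging to $x$ and some $\sigma\in(f(x),\tau)$, and decrease
it so that $\rho\le\tau-\sigma$.

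\begin{definition}\label{convergent}
The accuracy estimation procedure is \textbf{convergent} if for every
$\varepsilon>0$ there is $\eta>0$ such that it returns $\delta'<\varepsilon$
whenever the algorithm calls it with $\delta<\eta$ and $t<m+\eta$.
\end{definition}

This is \cite[Definition~2]{K}, with $\eta$ the smaller of the two constants
there. We can now state the main result.

\begin{theorem}\label{finish}
Let $C$ be stably approximating, for instance monotone and problem
approximating, and let the accuracy estimation procedure be convergent. Then
the algorithm finishes in finitely many steps for every $\varepsilon>0$ if and
only if
\begin{equation}\label{regular}
    \inf_{\sint F} f=m.
\end{equation}
\end{theorem}

The proof is in appendix~\ref{mainproof}. By continuity, (\ref{regular}) holds
whenever $F$ is the closure of an open set. A nonempty interior is not enough,
even for connected $F$: take $F=[0,1]^2\cup([-1,0]\times\{0\})$ and
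$f(x)=x_1$.

The next statement explains what happens when $C$ is only problem
approximating, as in the wording of \cite[Theorem~2]{K}. It is not needed for
theorem~\ref{finish}.

\begin{theorem}\label{literal}
\begin{enumerate}
\item[(a)] For $X=F=[0,1]$ and $f(x)=x$ there are a problem approximating
procedure and a convergent accuracy estimation procedure with which the
algorithm, started with $S=t_0=\varepsilon=1$, never finishes.
\item[(b)] Every problem approximating procedure $C$ can be converted into a
monotone problem approximating procedure $\widehat C$, each value of which is
computed by finitely many calls to $C$. In particular, theorem~\ref{finish}
applies to $\widehat C$.
\end{enumerate}
\end{theorem}

See appendix~\ref{literalproof} for the proof.

\section{Application to the design centering problem}\label{application}
Let the \textbf{contour} $Q\subset\mathbb{R}^n$ be compact and nonempty. Let
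the \textbf{pattern} $K$ be a star-shaped polytope. This means that $K$ is
compact, $0\in\sint K$, $\lambda K\subset K$ for $0\le\lambda\le1$, and
$\partial K$ is a finite union of $(n-1)$-simplices, called faces. As in
\cite[Theorem~5]{K}, we assume that the hyperplanes of the faces miss the
origin. Let $\Delta>0$ be their least distance from it. The problem is
\begin{equation}\label{dc}
    r(x)=\max\{s\ge0 \mid x+sK\subset Q\}\to\max \qquad\mbox{s.t.}\ x\in Q.
\end{equation}

For convex patterns, Thach \cite{Thach} treated this problem through the gauge
of $K$ and proved that $r$ is Lipschitz. The same viewpoint is applied to
diamond cutting in \cite{NS}, and we borrow it here. Lipschitz bounds for
gauges of star-shaped sets are also known. Licht \cite[Theorem~2.10]{Licht},
improving an estimate of Beer, obtains the constant $1/\rho$ for a bounded
domain that is star-shaped with respect to the ball of radius $\rho$ about the
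origin. We do not use these results, since for a polytope the bound can be
read off the faces.

\subsection{The Lipschitz property}
Let $g(y)=\min\{\lambda\ge0 \mid y\in\lambda K\}$ be the gauge of $K$, so that
$sK=\{g\le s\}$ for $s\ge0$. The following statement contains
\cite[Theorem~5]{K}.

\begin{theorem}\label{lipschitz}
For $x\in Q$ we have
\begin{equation}\label{distance}
    r(x)=\inf_{y\notin Q} g(y-x).
\end{equation}
This formula extends $r$ by zero outside $Q$. Both $g$ and the extended $r$
are Lipschitz on $\mathbb{R}^n$ with constant $L=1/\Delta$.
\end{theorem}

The proof is in appendix~\ref{lipschitzproof}. It cuts a segment along the
cones over the faces, as \cite{K} does. Linearity of $g$ on each cone replaces
the geometric Lemmas~4 and~5 of that paper.

\subsection{Convergence of the inverse scheme}
We apply the algorithm to $f=-r$ and $F=Q$ and change the sign of all
thresholds. Thus $t$ now increases, and step~\ref{lower} tests $t+\delta$. For
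$s\ge0$ let $M_s=\partial Q+s(-K)$ be the Minkowski sum. The procedure of
\cite[Section~4.2]{K} obeys two rules:
\begin{itemize}
\item $B$ is filled at $s$ exactly when $B\subset Q\setminus M_s$;
\item $B$ is empty at $s$ only if $B\cap Q=\emptyset$ or $B\subset M_s$.
\end{itemize}
Negative thresholds are never tested when $t_0\ge0$. For definiteness, at such
thresholds we label a box $1$ if it is filled at $0$, and $\beta$ otherwise.
The next statement recovers \cite[Theorems~6 and~7]{K} and shows that our
correction does not restrict the application.

\begin{theorem}\label{centering}
Suppose $0\le t_0<\max r$. A procedure obeying these rules is a monotone
problem approximating domain estimation procedure for (\ref{dc}), and
$\delta'=(1+L/S)\delta$ is a valid and convergent accuracy estimate. With
these procedures the algorithm finishes for every $\varepsilon>0$ and returns
an $\varepsilon$-optimal center.
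\end{theorem}

See appendix~\ref{centeringproof} for the proof.

\section{Conclusions and future work}
Termination of the inverse graphical method comes down to one observation: an
infinite run would fail forever to certify boxes shrinking to an interior point
strictly better than its limiting threshold. This also shows why the
approximation property must allow the threshold to vary slightly.

We have not revisited the optional routines of \cite{K} that find an initial
threshold or an accuracy estimate from $C$ alone. In particular, we leave open
the question raised there of when the latter routine is convergent.

\appendix
\section{Proofs}

\subsection{Proof of theorem~\ref{finish}}\label{mainproof}
\begin{proof}[Sufficiency]
Assume (\ref{regular}) and suppose that a run never finishes. The threshold is
lowered only to values at which some box is filled, so it decreases to a limit
$\tau\ge m$. Each execution of step~\ref{lower} is finite, since it lowers $t$
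by a fixed amount at a time. Hence the boxes are split infinitely often,
either in step~\ref{split} or in the final search. In both cases $\tau>m$. In
the first, $\delta\to0$, so $\tau=m$ would eventually give
$\delta'<\varepsilon$ by definition~\ref{convergent}, and step~\ref{split}
would not be reached again. In the second, $t$ was never lowered, so
$\tau=t_0$.

By (\ref{regular}) there is $x\in\sint F$ with $f(x)<\tau$. A box is deleted
only when it is empty at the current $t\ge\tau$, so no box containing $x$ is
ever deleted. Thus, just before the $k$th round of splitting, $x$ lies in an
active box $B_k$ of diameter $2^{1-k}\diam X$. That round follows a test in
which no active box was filled. So $C(B_k,s_k)\ne1$, where $s_k$ is the current
value of $t-\delta$ for a round in step~\ref{split}, and of $t$ for a round in
the final search. In both cases $s_k\to\tau$. This contradicts the stable
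approximation property at $x$ and $\tau$.
\end{proof}

\begin{proof}[Necessity]
Suppose $m'=\inf_{\sint F}f>m$. Every filled box contains an interior point of
$F$, so $t\ge\min(t_0,m')$ throughout the run. For
$\varepsilon=\min(t_0,m')-m>0$ we therefore always have
$\delta'\ge t-m\ge\varepsilon$, and the algorithm never finishes.
\end{proof}

\subsection{Proof of theorem~\ref{literal}}\label{literalproof}
\begin{proof}
(a) Put $C(B,s)=1$ if $B\subset[0,1]\cap(-\infty,s]$, except when
$0<\diam B=1-s$. In all other cases put $C(B,s)=\beta$. For fixed $s$ the
exception affects at most one positive diameter, so $C$ is problem
approximating. Since $m=0$, the estimate $\delta'=t+\delta$ is valid and
convergent. As $S=1$, all active boxes have diameter $\delta$. While $t=1$,
every test in step~\ref{lower} therefore falls under the exception. Hence $t$
stays equal to $1$, and $\delta'>1=\varepsilon$ forever.

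(b) Enumerate the rationals as $q_1,q_2,\dots$. Put $\widehat C(B,s)=1$ if
$C(B,q_i)=1$ for some $i\le1/\diam B$ with $q_i\le s$. Failing this, put
$\widehat C(B,s)=0$ if $C(B,s)=0$, and $\widehat C(B,s)=\beta$ otherwise. These
labels are valid and monotone, and each takes finitely many calls to $C$.
Given $x\in\sint F$ and $\tau>f(x)$, fix $q_i\in(f(x),\tau)$. Every
sufficiently small box $B\ni x$ satisfies both $C(B,q_i)=1$ and
$i\le1/\diam B$, so $\widehat C(B,\tau)=1$.
\end{proof}

\subsection{Proof of theorem~\ref{lipschitz}}\label{lipschitzproof}
\begin{proof}
The maps $y\mapsto\lambda y$ with $0<\lambda\le1$ send $K$ into $K$, and hence
$\sint K$ into $\sint K$. So a ray from the origin meets
$\partial K=K\setminus\sint K$ in a nonempty interval. This interval is a
single point, because the ray meets each of the finitely many face hyperplanes
at most once. Thus $g=1$ on $\partial K$.

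Write the hyperplane of a face as $\{a\cdot y=1\}$, so that $|a|\le L$. By
homogeneity, $g(y)=a\cdot y$ on the closed convex cone over that face. These
cones cover $\mathbb{R}^n$, so any segment can be cut into finitely many pieces,
each lying in one cone. Summing over the pieces shows that $g$ is
$L$-Lipschitz.

Finally, $x+sK\subset Q$ means that $g(y-x)>s$ for all $y\notin Q$, which gives
(\ref{distance}). For $x\notin Q$ the infimum is $0$, as we may take $y=x$. An
infimum of nonnegative $L$-Lipschitz functions is $L$-Lipschitz.
\end{proof}

\subsection{Proof of theorem~\ref{centering}}\label{centeringproof}
\begin{proof}
We first show that $Q\setminus M_s=\{r>s\}$ for $s\ge0$. The set $x+sK$ is
connected and contains $x$, so $x\in Q\setminus M_s$ is equivalent to
$x+sK\subset\sint Q$. By compactness this inclusion implies $r(x)>s$.
Conversely, if $r(x)>s$, then $x+sK$ lies in $x+\{g<r(x)\}$, an open subset
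of $Q$.

Hence $B$ is filled at $s\in\mathbb{R}$ exactly when $r>\max(s,0)$ on $B$, and
it is empty at $s$ only if $r\le s$ on $B$. So the labels are valid and
monotone. The procedure is problem approximating because $r$ is continuous and
is positive on $\sint Q$.

Let $x^*$ maximize $r$. Since $r(x^*)>0$, we have $x^*\in\sint Q$, which gives
(\ref{regular}). The threshold is raised only to values at which a box is
filled, so $t<r(x^*)$ always, and no box containing $x^*$ is deleted. On
leaving step~\ref{lower}, an active box containing $x^*$ has diameter
$\delta/S$ and is not filled at $t+\delta$. It therefore contains a point $z$
with $r(z)\le t+\delta$, and theorem~\ref{lipschitz} gives
\[
    r(x^*)-t\le\delta+L|x^*-z|\le(1+L/S)\delta.
\]
So the estimate is valid. It is convergent because it tends to $0$ with
$\delta$. Theorems~\ref{correct} and~\ref{finish} now apply.
\end{proof}

\begin{thebibliography}{9}
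\bibitem{HT} R.~Horst and H.~Tuy, \emph{Global Optimization: Deterministic
Approaches}, 3rd ed., Springer, 1996.

\bibitem{JW} L.~Jaulin and E.~Walter, Set inversion via interval analysis for
nonlinear bounded-error estimation, \emph{Automatica} 29 (1993), 1053--1064.

\bibitem{K} S.~Karpukhin, Inverse graphical method for global optimization and
application to design centering problem, arXiv:1909.05516, 2019.

\bibitem{KF} P.~Kirst and C.~F\"ullner, On the use of restriction of the
right-hand side in spatial branch-and-bound algorithms to ensure termination,
\emph{Comput. Optim. Appl.} (2025), doi:10.1007/s10589-025-00652-5.

\bibitem{Licht} M.~W.~Licht, On the geometry of star domains and the spectra
of Hodge--Laplace operators, arXiv:2411.01655.

\bibitem{NS} V.~H.~Nguyen and J.-J.~Strodiot, Computing a global optimal
solution to a design centering problem, \emph{Math. Programming} 53 (1992),
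111--123.

\bibitem{SF} D.~Sam-Haroud and B.~Faltings, Consistency techniques for
continuous constraints, \emph{Constraints} 1 (1996), 85--118.

\bibitem{Shary} S.~P.~Shary, A surprising approach in interval global
optimization, \emph{Reliable Computing} 7 (2001), 497--505.

\bibitem{Thach} P.~T.~Thach, The design centering problem as a d.c.\
programming problem, \emph{Math. Programming} 41 (1988), 229--248.
\end{thebibliography}

\end{document}
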